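# Optimal mean-value approximations and generic arbitrary-order approximations of quantified reachability problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of values $z\in\mathbb R^m$ that satisfy $z=f(x)$ under an arbitrary alternation of quantifiers over boxes. Goubault and Putot inner-approximate it by boxes, using bounds on the derivative of $f$ in each block of variables, with the later blocks held at their centers. We determine the largest inner-approximation that such bounds can guarantee. For interval bounds, a convex part of it that contains all their boxes is computable in polynomial time when $m=2$. In any dimension, one linear program covers all these boxes.

We then go beyond first-order information. Suppose that $f$ is smooth, its Jacobian at the center is generic, the last $m$ quantifiers are existential and the radius $r$ of the box is small enough. Then the set is described exactly by one smooth inequality per facet of the solution of the linearized problem. This gives guaranteed inner and outer-approximations with error $O(r^{k+1})$, for every fixed $k$. They are computed in polynomial time if $m\le2$, or if $m$ and the number of alternations are fixed.

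## 1 Introduction

When a controller and a disturbance act in turn, the states that the controller can enforce are described by a formula with alternating quantifiers. Goubault and Putot [1] gave inexpensive inner and outer-approximations of such sets, for any number of alternations.

Their inner-approximation loses precision in two ways. First, each existential variable is assigned to one output component and treated as an adversary by all the others. The result can therefore be empty even for a linear problem with a large solution set. Second, only first derivatives are used, which in general causes an error of order $r^2$ on a box of radius $r$. We remove the first loss, and we remove the second for generic problems on small boxes.

### 1.1 Problem statement

Let $X_i=[-1,1]^{j_i}$ for $i=1,\dots,2n$, with $j_i\ge1$ and $p=\sum j_i$. For a continuous $f:X_1\times\dots\times X_{2n}\to\mathbb R^m$, we consider
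$$R(f)=\{z\mid \forall x_1\in X_1,\ \exists x_2\in X_2,\ \dots,\ \exists x_{2n}\in X_{2n},\ z=f(x_1,\dots,x_{2n})\}.\tag{1}$$
Dummy variables and rescaling reduce any quantifier prefix and any boxes to this form. The set $R(f)$ is closed, since quantification over a compact set preserves closedness. Whenever we expand $f$ at the origin, we translate it so that $f(0)=0$.

We write $\|\cdot\|$ for the maximum norm and the associated operator norms, and $|\cdot|$ for the entrywise absolute value. The vector of ones is $\mathbf 1$, and $T\ominus W=\{u\mid u-W\subseteq T\}$. Complexity statements refer to rational data in the bit model.

**Example 1 (running example).** For $0<r\le1/8$, we quantify $\exists x_1,\forall x_2,\exists x_3,\exists x_4$ over $[-r,r]$, with
$$f(x)=(x_1+x_2+2x_3+x_1x_2,\ \ x_1-x_2+2x_4+x_1^2).$$

### 1.2 Related work

*Set-based methods.* Inner-approximations of the range of a vector-valued function are studied in [5,6], and higher-order extensions for one alternation in [4]. Arbitrary alternations are treated in [1], whose Theorem 1 covers scalar functions and whose Theorem 2 covers vector-valued ones. The journal version [2] adds higher-order methods, in particular a tractable order 1 method with zonotopes that needs no assignment of variables. Paving and subdivision are combined with these methods in [3]. We are not aware of an earlier optimality result for vector-valued functions with arbitrary alternations.

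*Linear games and quantifier elimination.* For linear $f$, it is classical that (1) is given by alternating Minkowski sums and differences [7], or by Fourier–Motzkin elimination [8]. Passing from a family of linear systems to a non-linear one by Kakutani's theorem is an old technique in controllability [9]. Our linear program uses right preconditioning, in the spirit of [10]. The study of the boundary of the image of a box through images of its faces is familiar in robust control [11].

*Convergence order.* Range enclosures of order higher than two go back to Cornelius and Lohner [12]; see [13] for recent bivariate forms. When the number of variables is part of the input, Kreinovich [14] showed that even accuracy $cr^2$, for small $c$, is NP-hard to reach. A polynomial-time result of higher order therefore needs some restriction on the problem.

### 1.3 Contributions

In Section 2, Theorem 1 identifies the intersection of the sets $R(f)$ over all functions compatible with given first-order data. No method that is sound for those data can return a larger inner-approximation. For interval data, Propositions 1 and 2 give computable approximations and compare them with those of [1]. Proposition 3 gives the exact set in the scalar case, under the non-emptiness condition of [1]. These results need neither genericity nor small boxes.

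In Section 3, Theorem 2 eliminates the quantifiers exactly for smooth functions with a generic Jacobian, on small boxes, when the last $m$ quantifiers are existential. It yields certified approximations of every order. Their cost is polynomial in the size of the input and of the polytopes met in the linearized problem. For $m\le2$, this is polynomial time for any number of variables and alternations. The certified radius can be exponentially small in this size.

## 2 Approximations from first-order data

### 2.1 The best inner-approximation

For each block $i$, let $\mathcal A_i$ be a non-empty compact convex set of affine maps $\mathbb R^{j_i}\to\mathbb R^m$. Let $\mathcal S_i$ be the set of continuous maps $g:X_i\to\mathbb R^m$ such that $g(x)\in\{\alpha(x)\mid\alpha\in\mathcal A_i\}$ for all $x$. Fix a convex set $\mathcal G_i$ with $\mathcal A_i\subseteq\mathcal G_i\subseteq\mathcal S_i$.

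We call $f$ *compatible* with these data if
$$f=\sum_i h_i(x_1,\dots,x_i),\qquad h_i\text{ continuous},\qquad h_i(x_1,\dots,x_{i-1},\cdot)\in\mathcal G_i.\tag{2}$$
This covers three usual kinds of information.

- **Derivative data.** The maps in $\mathcal A_i$ are linear, and $\mathcal G_i$ consists of the $C^1$ maps with $g(0)=0$ and $Dg\in\mathcal A_i$. They lie in $\mathcal S_i$ because $g(x)=\big(\int_0^1Dg(sx)\,ds\big)x$. A $C^1$ function with $f(0)=0$ is compatible exactly when
$$\frac{\partial f}{\partial x_i}(x_1,\dots,x_i,0,\dots,0)\in\mathcal A_i\quad\text{for all } i \text{ and } x.$$
This is the hypothesis of [1, Remark 6], with the signs retained.
- **Slope data.** The maps in $\mathcal A_i$ are linear and $\mathcal G_i=\mathcal S_i$.
- **A linear part and a remainder.** Here $f(x)-\sum A_ix_i$ lies in a compact convex set $\Omega$. Take $\mathcal A_i=\{A_i\}$ for $i<2n$, $\mathcal A_{2n}=A_{2n}+\Omega$ and $\mathcal G_i=\mathcal S_i$.

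For uniformity, we add dummy blocks $X_0=X_{2n+1}=[-1,1]$, carrying only the zero map. Even blocks are existential and odd blocks universal. Starting from $T_{2n+2}=\{0\}$, define for $i=2n,2n-2,\dots,0$
$$T_i=\bigcap_{\alpha\in\mathcal A_i}\ \bigcap_{g\in\mathcal G_{i+1}}\Big(\alpha(X_i)+\big(T_{i+2}\ominus g(X_{i+1})\big)\Big).\tag{3}$$
We also use a simpler recursion, with $K_{2n+2}=\{0\}$ and $W_i=\bigcup_{\alpha\in\mathcal A_i}\alpha(X_i)$:
$$K_i=\bigcap_{\alpha\in\mathcal A_i}\big(\alpha(X_i)+K_{i+1}\big)\ \ (i\text{ even}),\qquad K_i=K_{i+1}\ominus W_i\ \ (i\text{ odd}).\tag{4}$$
All the sets $T_i$ and $K_i$ are compact and convex, and may be empty.

**Theorem 1.** *For any data as above,*
$$K_0\ \subseteq\ T_0\ =\bigcap_{f\text{ compatible}}R(f).$$
*For derivative data, the intersection may be restricted to $C^1$ functions. If $\mathcal G_i=\mathcal S_i$ for all odd $i$, then $K_0=T_0$.*

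The proof is in Appendix A. A fixed point argument lets the existential player act as if its own linearization and the next disturbance map were known in advance. It can foresee no more, because a tiny change in the next universal variable can select all later terms of (2).

**Example 2 ($T_0$ can exceed $K_0$).** Take the prefix $\exists\forall\exists\exists$ over $[-1,1]$, with derivative data whose columns are $(0,1)$, $\{1\}\times[-1,1]$, $(2,2)$ and $(2,-2)$. The last block gives the diamond $|u_1|+|u_2|\le4$. Subtracting $W$ leaves the diamond of radius 2, so $K_0\subseteq\{|z_1|\le2\}$.

A single disturbance map has the form $g(t)=(t,g_2(t))$, with $g_2(0)=0$ and $|g_2'|\le1$. The point $(3,g_2(-1))-g(t)$ stays in the diamond of radius 4, and $|g_2(-1)|\le1$. Hence $(3,0)\in T_0$.

### 2.2 Computable bounds for interval data

Now let $\mathcal A_i=\{A\mid |A-C_i|\le\Delta_i\}$ be interval matrices. Summing over corresponding columns $c$ of $C_i$ and $d$ of $\Delta_i$, put
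$$I_i(y)=\sum\max(0,\ |y\cdot c|-|y|\cdot d),\qquad O_i(y)=\sum\big(|y\cdot c|+|y|\cdot d\big).$$
Let $H_K(y)=\sup_{u\in K}y\cdot u$, and let $[\varphi]=\{u\mid y\cdot u\le\varphi(y)\text{ for all }y\}$.

**Proposition 1.** *Starting from $\{0\}$, the sets $K_i$ satisfy the recursion on the left. Define $L_i$ by the recursion on the right:*
$$\begin{array}{lll}K_i=[H_{K_{i+1}}+I_i],&\quad L_i=[H_{L_{i+1}}+O_i]&\quad(i\text{ even}),\\[2pt] K_i=[H_{K_{i+1}}-O_i],&\quad L_i=[H_{L_{i+1}}-I_i]&\quad(i\text{ odd}).\end{array}$$
*Every compatible $f$ satisfies $K_0\subseteq R(f)\subseteq L_0$, with equalities if all $\Delta_i$ vanish. For $m=2$, both sets are defined by $O(p)$ linear inequalities and are computable in polynomial time.*

For $m=1$, these are the intervals of [1, Theorem 1] with mean-value bounds. For $m>1$, the coordinate directions $y$ show that $L_0$ lies in the product of the scalar outer-approximations.

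For a square matrix $Z$, let $\langle Z\rangle$ have diagonal entries $Z_{jj}$ and off-diagonal entries $-|Z_{jl}|$.

**Proposition 2.** *Suppose that vectors $b_i\ge0$ in $\mathbb R^m$, with $b_{2n+1}=0$, and matrices $G_i\in\mathbb R^{j_i\times m}$ satisfy, for $1\le i\le 2n$,*
$$\begin{array}{ll}b_i\le b_{i+1}-(|C_i|+\Delta_i)\mathbf 1&(i\text{ odd}),\\[2pt] b_i\le b_{i+1}+\langle C_iG_i\rangle\mathbf 1-\Delta_i|G_i|\mathbf 1,\quad |G_i|\mathbf 1\le\mathbf 1&(i\text{ even}).\end{array}\tag{5}$$
*Then $[-b_1,b_1]\subseteq K_0$. Every non-empty box obtained from [1, Theorems 1 and 2] with the same interval bounds is of this form, whatever the assignment of variables to components.*

With auxiliary variables for the absolute values, (5) is a linear program of polynomial size in any dimension. It replaces the search over exponentially many assignments.

**Proposition 3.** *If $m=1$, $f$ is compatible and $K_0\ne\emptyset$, then*
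$$R(f)=\Big[\max_{x_1}\min_{x_2}\cdots\min_{x_{2n}}f,\ \ \min_{x_1}\max_{x_2}\cdots\max_{x_{2n}}f\Big].$$

Thus the expression that [1, Remark 4] estimates by sampling is exact whenever the mean-value inner-approximation of [1] is non-empty. For one alternation, this is the semantics of modal intervals [15]. If $f$ is also monotone in each variable, in a fixed direction, two evaluations give $R(f)$. The three propositions are proved in Appendix B.

**Remark 1.** In [1, Theorem 2], the truth of the $m$ scalar formulas is not by itself sufficient. Take $f=((x_1-x_2)^2,\ x_1-x_2)$ on $[-1,1]^2$. Then $\forall x_2\,\exists x_1\ f_1=z_1$ holds for every $z_1\in[0,1]$, and $\forall x_1\,\exists x_2\ f_2=0$ holds too. Yet $(1,0)$ is not a value of $f$. Proposition 2 confirms the conclusion of that theorem when the scalar formulas are certified by mean-value bounds as above.

**Example 3 (running example, continued).** The first two columns lie in $\{1\}\times[1-2r,1+2r]$ and $[1-r,1+r]\times\{-1\}$. In the method of [1], the component that does not receive $x_1$ gets radius at most $-r^2$. The box is therefore empty for every assignment.

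In (4), eliminating $x_4,x_3,x_2$ gives $[-r+r^2,r-r^2]\times[-r,r]$. Then $K_0$ is the polygon
$$|z_1|\le2r-r^2,\qquad|z_2|\le2r-2r^2,\qquad|z_2-sz_1|\le r+s(r-r^2)\ \text{ for }s=1\pm2r.$$

## 3 Exact sets and approximations of any order on small boxes

First-order data cannot in general give an error below the order $r^2$. On $[-r,r]$, the functions $x$ and $x+x^2$ share the derivative bound $[1-2r,1+2r]$ and the remainder bound $[0,r^2]$. Their ranges differ by $r^2$ for $r\le 1/2$.

In this section the variables $x_1,\dots,x_p$ are scalar, and there are no dummy variables. With $Q_i\in\{\forall,\exists\}$, we consider
$$R^r(f)=\{z\mid Q_1x_1\in[-r,r],\ \dots,\ Q_px_p\in[-r,r],\ z=f(x)\}.$$
We assume that the last $m$ quantifiers are existential, as happens for instance when each output has a tolerance. We put $q=p-m$.

### 3.1 Linear functions

Let $A$ have columns $a_1,\dots,a_p$. Then $R^r(A)=rP_1$, where $P_{p+1}=\{0\}$ and
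$$P_i=P_{i+1}+[-1,1]a_i\ \ (Q_i=\exists),\qquad P_i=(P_{i+1}+a_i)\cap(P_{i+1}-a_i)\ \ (Q_i=\forall).$$
These polytopes are symmetric about $0$. They lie in the ball of radius $B=1+\sum\|a_i\|$.

We call $A$ *generic* if (G1) holds, and (G2) and (G3) hold for every $i\le q$ with $P_{i+1}\ne\emptyset$:

- **(G1)** The last $m$ columns are linearly independent.
- **(G2)** $y\cdot a_i\ne0$ for every facet normal $y$ of $P_{i+1}$.
- **(G3)** If $Q_i=\forall$, then $2a_i$ lies in no set $F-F'=\{v-v'\mid v\in F,\,v'\in F'\}$ of dimension less than $m$. Here $F$ and $F'$ range over the non-empty faces of $P_{i+1}$, including $P_{i+1}$ itself.

**Lemma 1.** *Almost every $A$ is generic. For generic $A$, each non-empty $P_i$ with $i\le q+1$ has $0$ in its interior, so its facet inequalities can be written $y\cdot v\le1$.*

*For rational generic $A$, let $s(A)$ be the total bit size of $A$ and of all these inequalities. Then $s(A)$ is polynomial in the size of $A$ if $m\le2$, or if $m$ and the number of alternations are fixed.*

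The proof is in Appendix C.

### 3.2 Non-linear functions

**Theorem 2.** *Let $k\ge1$, and let $f:[-1,1]^p\to\mathbb R^m$ be $C^{k+1}$ with $f(0)=0$. Let the integer $M\ge1$ bound its partial derivatives of orders $2$ to $k+1$. Suppose that the last $m$ quantifiers are existential and that $A=Df(0)$ is generic.*

*There is $r_0>0$ such that the following hold for $0<r<r_0$. If $P_1=\emptyset$, then $R^r(f)=\emptyset$. Otherwise, let $y_l\cdot v\le1$, $l=1,\dots,N$, be the facet inequalities of $P_1$.*

*(a) There are $C^{k+1}$ functions $\varphi_l(z,r)=y_l\cdot z-r+O(\|(z,r)\|^2)$ on $\mathbb R^{m+1}$ such that*
$$R^r(f)=\{z\mid\varphi_l(z,r)\le0,\ l=1,\dots,N\}.$$

*(b) Let $\psi_l$ be the Taylor polynomial of degree $k$ of $\varphi_l$ at $0$. Put $\theta=(r/r_0)^k$ and*
$$U^r=\{z\mid\|z\|\le4Br,\ \ \psi_l(z,r)\le\theta r/8,\ l=1,\dots,N\}.$$
*Then*
$$(1-\theta)\,U^r\ \subseteq\ R^r(f)\ \subseteq\ U^r.$$
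*In particular, both approximations are within Hausdorff distance $4Br^{k+1}/r_0^k$ of $R^r(f)$.*

*(c) Fix $k$, and suppose that the Taylor polynomial of degree $k$ of $f$ at $0$ is rational. From this polynomial and $M$, one can compute $r_0$ and all the $\psi_l$ in time polynomial in the input size and $s(A)$. This is polynomial time if $m\le2$, or if $m$ and the number of alternations are fixed.*

The proof, in Appendix D, applies Fourier–Motzkin elimination to non-linear inequalities. Each existential step can square their number, so redundant ones must be removed. The difficulty is that a redundant linear inequality may touch the polytope, and a perturbation could then make it necessary. We show that this does not happen: every set of simultaneously active non-linear inequalities is also the exact active set of a point in the linear problem.

**Remark 2.** Genericity cannot simply be dropped from (b) and (c) unless P = NP. Take $m=1$, only existential quantifiers, and
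$$f=x_p+\sum(x_i-x_j)^2,$$
where the sum runs over the edges of a graph on $\{1,\dots,p-1\}$. The upper end of $R^r(f)$ is $r+4r^2\cdot\mathrm{maxcut}$, so the case $k=2$ would determine the maximum cut. This is the obstruction of [14], and it violates (G2).

**Example 4 (running example, continued).** Here $P_3=[-2,2]^2$, $P_2=[-1,1]^2$ and $P_1$ is a hexagon. The Jacobian is generic. Eliminating $x_4,x_3,x_2$ leaves
$$t_-\le x_1\le t_+,\qquad|z_2-x_1-x_1^2|\le r,\qquad\text{where }t_\pm=\frac{z_1\pm r}{1\pm r}.$$
Eliminating $x_1$ gives the exact set for $r\le1/8$, a curved hexagon:
$$|z_1+r^2|\le2r,\qquad|z_2-r^2|\le2r,\qquad t_-+t_-^2-r\ \le\ z_2\ \le\ t_++t_+^2+r.$$

## 4 Conclusion

We have found the best inner-approximation that blockwise first-order data allow. We have also shown that generic problems on small boxes can be approximated to any fixed order at a polynomial overhead over their linearization.

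Several questions remain. We do not claim that the outer set $L_0$ is optimal. For derivative data, our algorithms compute $K_0$ or part of it, and $K_0$ can be smaller than $T_0$. If the derivative bounds are known to hold on the whole box, $T_0$ remains valid but need not be optimal. Finally, our bound on $r_0$ is conservative, and the methods have not been implemented.

## A Proof of Theorem 1

We use Kakutani's theorem: a correspondence from a non-empty compact convex subset of a Euclidean space to itself, with closed graph and non-empty convex values, has a fixed point.

**Soundness.** Let $f$ be compatible and $i$ even. Fix $x_{<i}=(x_0,\dots,x_{i-1})$, and suppose that the residual $u=z-\sum_{l<i}h_l$ lies in $T_i$. For $x\in X_i$, put $g_x=h_{i+1}(x_{<i},x,\cdot)\in\mathcal G_{i+1}$. On $X_i\times\mathcal A_i$, define
$$\Phi(x,\alpha)=\{x'\in X_i\mid u-\alpha(x')-g_x(X_{i+1})\subseteq T_{i+2}\}\times\{\alpha'\in\mathcal A_i\mid\alpha'(x)=h_i(x_{<i},x)\}.$$
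The first factor is non-empty by (3), and the second because $\mathcal G_i\subseteq\mathcal S_i$. Both are convex. The graph is closed, since $T_{i+2}$ is closed and $h_i,h_{i+1}$ are continuous.

A fixed point gives $x_i$ such that $u-h_i-h_{i+1}\in T_{i+2}$ for every $x_{i+1}$. Starting from $z\in T_0$ and repeating this choice, we end with a residual in $\{0\}$. Hence $z\in R(f)$.

**Optimality.** For even $i$ and a function $f'$ of $x_i,\dots,x_{2n+1}$, let $R_i(f')$ be the set (1) for these blocks. We prove by descending induction that, for each $u\notin T_i$, some $f'$ compatible with the data of these blocks has $u\notin R_i(f')$. For $i=2n+2$, take $f'=0$.

Let $u\notin T_i$. By (3), there are $\alpha\in\mathcal A_i$ and $g\in\mathcal G_{i+1}$ such that each $x\in X_i$ has a reply $\xi\in X_{i+1}$ with
$$u-\alpha(x)-g(\xi)\notin T_{i+2}.$$
By induction, this point lies outside $R_{i+2}(f_x)$ for some compatible $f_x$. That set is closed, so the exclusion persists on a product neighborhood of $(x,\xi)$.

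By compactness, we obtain a finite cover $U_1,\dots,U_s$ of $X_i$, non-empty relatively open sets $V_j\subseteq X_{i+1}$ and compatible functions $f_j$, such that
$$u-\alpha(x)-g(\xi)\notin R_{i+2}(f_j)\qquad\text{for }(x,\xi)\in U_j\times V_j.$$
Choose distinct points $\xi_j\in V_j$. Define smooth weights
$$\lambda_j(\xi)=\frac{\prod_{l\ne j}\|\xi-\xi_l\|_2^2}{\sum_h\prod_{l\ne h}\|\xi-\xi_l\|_2^2}.\tag{6}$$
They are non-negative, sum to 1 and satisfy $\lambda_j(\xi_j)=1$. Put
$$f'=\alpha(x_i)+g(x_{i+1})+\sum_j\lambda_j(x_{i+1})\,f_j(x_{i+2},\dots,x_{2n+1}).$$
This function is compatible, because each $\mathcal G_l$ is convex. Any choice $x_i\in U_j$ is defeated by $x_{i+1}=\xi_j$, so $u\notin R_i(f')$. For derivative data, the construction produces $C^1$ functions.

**Comparison with $K_0$.** Since $g(X_{i+1})\subseteq W_{i+1}$, induction gives $K_i\subseteq T_i$ for even $i$.

Conversely, suppose that $\mathcal G_{i+1}=\mathcal S_{i+1}$ and $K_{i+2}=T_{i+2}$, and let $u\notin K_i$. For some $\alpha$, the compact set $u-\alpha(X_i)$ misses $\bigcap_{w\in W_{i+1}}(K_{i+2}+w)$. It therefore misses the intersection over finitely many points $w_j=\alpha_j(\xi_j)$.

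By compactness this persists under small changes of the $\xi_j$, so we may take them distinct. With the weights (6), the map $g(\xi)=\sum_j\lambda_j(\xi)\alpha_j(\xi)$ lies in $\mathcal S_{i+1}$ and takes all the values $w_j$. Hence $u\notin T_i$. ∎

## B Proofs of Propositions 1, 2 and 3

**Proposition 1.** The columns of an interval matrix vary independently. Hence
$$\min_{A\in\mathcal A_i}H_{AX_i}(y)=I_i(y),\qquad H_{W_i}(\pm y)=O_i(y).$$
The formulas for $K_i$ follow from (4), and $K_0\subseteq R(f)$ by Theorem 1.

We show by descending induction that any residual $u$ for which the formula from block $i$ onwards holds lies in $L_i$. For even $i$, some $x_i$ has $u-h_i\in L_{i+1}$, and $y\cdot h_i\le O_i(y)$.

For odd $i$, fix $y$. Give each coordinate of $x_i$ the value $-\operatorname{sign}(y\cdot c)$ if $|y\cdot c|>|y|\cdot d$, and $0$ otherwise. Then $y\cdot h_i\le-I_i(y)$ and $u-h_i\in L_{i+1}$, as required. If all $\Delta_i$ vanish, then $I_i=O_i$ and the two recursions agree.

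Now let $m=2$. In each quadrant, each summand of $I_i$ or $O_i$ has a bounded number of linear pieces. So there is a symmetric set $Y$ of $O(p)$ integer vectors of polynomial size, including the axes, such that all $I_i$ and $O_i$ are linear on each sector between consecutive vectors of $Y$.

If $\varphi$ is linear on these sectors, the inequalities with $y\in Y$ suffice to define $[\varphi]$. If $[\varphi]$ is non-empty, all its edges are normal to vectors of $Y$, so $H_{[\varphi]}$ is again linear on the sectors. Each step therefore consists of $O(p)$ linear programs in two variables.

A step multiplies the common denominator by at most the product of the non-zero $|\det(y,y')|$ with $y,y'\in Y$. The support values stay bounded by $\sum_iO_i(y)$. All bit sizes are thus polynomial. ∎

**Proposition 2.** We show that $[-b_i,b_i]\subseteq K_i$ by descending induction. For odd $i$, use $O_i(y)\le|y|\cdot(|C_i|+\Delta_i)\mathbf 1$.

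For even $i$ and a given $y$, take $\sigma\in\{\pm1\}^m$ with $y_j=\sigma_j|y_j|$. Then $G_i\sigma\in X_i$, and every $A\in\mathcal A_i$ satisfies
$$y\cdot AG_i\sigma\ \ge\ |y|\cdot\big(\langle C_iG_i\rangle\mathbf 1-\Delta_i|G_i|\mathbf 1\big)\ \ge\ |y|\cdot(b_i-b_{i+1}).$$
Thus $I_i(y)\ge|y|\cdot(b_i-b_{i+1})$, which completes the induction. Note that $K_0=K_1$.

Now let $\pi$ assign the variables of an existential block to components, and drop the index $i$. Put $G_{l,\pi(l)}=\operatorname{sign}C_{\pi(l),l}$ when $|C_{\pi(l),l}|>\Delta_{\pi(l),l}$, and set all other entries to zero. Then $|G|\mathbf 1\le\mathbf 1$, and entry $j$ of $\langle CG\rangle\mathbf 1-\Delta|G|\mathbf 1$ is at least
$$\sum_{\pi(l)=j}\max(0,|C_{jl}|-\Delta_{jl})-\sum_{\pi(l)\ne j}(|C_{jl}|+\Delta_{jl}).$$
This is the contribution of the block to the radius of component $j$ in [1]. A universal block contributes $-(|C|+\Delta)\mathbf 1$.

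Let $b_i$ be the sum of the contributions of blocks $i,\dots,2n$. The non-emptiness conditions of [1, Theorem 1] say that $b_i\ge0$ for odd $i$, and then $b_{i+1}\ge b_i\ge0$. So (5) holds. ∎

**Proposition 3.** Let $Z_i(x_{<i})$ be the set of $z$ for which the formula from block $i$ onwards holds. By Appendix A and (4), it contains $\sum_{l<i}h_l+K_i$, so it is non-empty. We show by descending induction that it is an interval $[\ell_i,u_i]$ whose ends are continuous in $x_{<i}$. The induction starts from $[f,f]$.

A universal block gives the intersection $[\max\ell_{i+1},\min u_{i+1}]$. An existential block gives a union contained in $[\min\ell_{i+1},\max u_{i+1}]$. For $z$ in this last interval, the closed sets $\{x_i\mid\ell_{i+1}\le z\}$ and $\{x_i\mid u_{i+1}\ge z\}$ are non-empty and cover $X_i$. They meet because $X_i$ is connected, so $z$ belongs to the union. ∎

## C Proof of Lemma 1

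Write $\operatorname{ri}$ for the relative interior. At a universal step, (G3) implies
$$2a_i\in F-F'\ \Longrightarrow\ 2a_i\in\operatorname{ri}F-\operatorname{ri}F'.\tag{7}$$
Indeed, $F-F'$ must have dimension $m$. Its proper faces are differences of faces and have smaller dimension, so $2a_i$ is an interior point. Finally, $\operatorname{ri}(F-F')=\operatorname{ri}F-\operatorname{ri}F'$ by [16, Corollary 6.6.2].

By (G1), $0$ is interior to $P_{q+1}$, and existential steps preserve this property. At a universal step with $P_i\ne\emptyset$, apply (7) with $F=F'=P_{i+1}$. By symmetry, $\pm a_i$ are interior to $P_{i+1}$, so $0$ is interior to $P_i$.

The generic matrices form a semialgebraic set, which is therefore measurable. Once the later columns satisfy their conditions, $a_i$ need only avoid finitely many hyperplanes. Fubini's theorem gives the first claim.

The size bound is immediate for $m=1$. For $m=2$, scale $A$ to be integral. Every edge is parallel to a column, so there are at most $2p$ edges, given by inequalities $|\det(a_j,v)|\le\beta_j$. A step changes each surviving $\beta_j$ by the integer $\pm|\det(a_j,a_i)|$.

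An existential step also creates $\beta_i=|\det(a_i,v)|$, where $v$ is a vertex of $P_{i+1}$ and so solves two edge equations. The $\beta_j$ therefore have a common denominator that is a product of at most $p$ determinants of pairs of columns. Since $\beta_j\le\sum_h|\det(a_j,a_h)|$, their size is polynomial.

If $m$ and the number of alternations are fixed, each $P_i$ results from a bounded number of Minkowski sums and differences with zonotopes that have at most $p$ generators. In fixed dimension, such zonotopes have polynomially many vertices, and each of these operations takes polynomial time. ∎

## D Proof of Theorem 2

Throughout, $c\ge1$ denotes a sufficiently large integer that depends only on $k$. A globally defined $C^{k+1}$ map $\varepsilon$ is *$\eta$-small* if $\varepsilon(0)=0$, $D\varepsilon(0)=0$, and $\|D^j\varepsilon\|\le\eta$ everywhere for $1\le j\le k+1$.

**Lemma 2.** *Let $\lambda$ be linear with $\|\lambda\|\le\nu$, where $\nu\ge1$. Let $\varepsilon$ be $\eta$-small, with $\eta\le1/2$. Then $t=\lambda(w)+\varepsilon(w,t)$ has a unique solution $t(w)$, and $t-\lambda$ is $c\nu^{k+1}\eta$-small.*

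*Proof.* The contraction principle and the implicit function theorem give a unique $C^{k+1}$ solution, with $t(0)=0$ and $\|Dt\|\le3\nu$. Write $t-\lambda=\varepsilon\circ\gamma$, where $\gamma(w)=(w,t(w))$. Its first derivative vanishes at $0$ and has norm at most $3\nu\eta$.

For $j\ge2$, the chain rule expresses $(\mathrm{Id}-\partial_t\varepsilon)D^jt$ as a sum of terms $D^s\varepsilon(D^{j_1}\gamma,\dots,D^{j_s}\gamma)$, with $s\ge2$ and $j_1+\dots+j_s=j$. The number of terms depends only on $j$. Since $\|(\mathrm{Id}-\partial_t\varepsilon)^{-1}\|\le2$, induction gives $\|D^jt\|\le c_j\nu^j\eta$, with $c_j$ depending only on $j$. ∎

### D.1 Constants and rescaling

Let $A''$ be the matrix of the last $m$ columns. Choose $\kappa\ge\max(20B,\|A''^{-1}\|)$ so that the following hold for each $i\le q$ with $P_{i+1}\neq\emptyset$. Here $y_l\cdot v\le1$ are the facet inequalities of $P_{i+1}$.

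1. $\|y_l\|_1\le\kappa$ and $|y_l\cdot a_i|\ge1/\kappa$.
2. If $Q_i=\forall$ and $P_i\ne\emptyset$, then $1-|y_l\cdot a_i|\ge1/\kappa$.
3. If $Q_i=\forall$, then for any index sets $J_+$ and $J_-$, the system
$$y_l\cdot(v\mp a_i)\le1\ \ (\text{all }l),\qquad y_l\cdot(v\mp a_i)\ge1\ \ (l\in J_\pm),\tag{8}$$
taken with both signs, is solvable whenever some $v$ satisfies it up to an error $1/\kappa$.

Conditions 1 and 2 can be met by (G2) and Appendix C. For condition 3, there are finitely many systems, and the least error of an unsolvable one is the positive optimal value of a linear program.

Optimal values of rational linear programs have polynomial bit size [17, Chapter 10]. For rational $A$, we may therefore take $\kappa=2^{\operatorname{poly}(s(A))}$ for a fixed polynomial, without enumerating the systems.

Put $\Gamma=2c\kappa^{3k+6}$ and $\rho=(2cp^{k+3}M\Gamma^p\kappa^2)^{-1}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and is supported in $(-2,2)$. Define on $\mathbb R^p$
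$$\hat f(x)=Ax+e(x),\qquad e(x)=\Big(\prod_j\chi(x_j)\Big)\Big(\frac{f(\rho x)}{\rho}-Ax\Big).$$
On $[-2,2]^p$, the second factor of $e$ and its partial derivatives up to order $k+1$ are bounded by $2p^2M\rho$. So $e$ is $\delta$-small with $\delta=cp^{k+3}M\rho$, and $\Gamma^p\delta\le\kappa^{-2}$. Moreover,
$$R^r(f)=\rho\,R^{r/\rho}(\hat f)\qquad\text{for }r\le\rho.\tag{9}$$

### D.2 The invariant

At level $i\le q+1$, write $w=(z,x_1,\dots,x_{i-1},r)$ and $u(w)=z-\sum_{j<i}a_jx_j$. Then $\|u(w)\|\le B\|w\|$. Call $w$ *admissible* if $r>0$ and all $|x_j|\le r$. Call it *winning* if, in addition,
$$Q_ix_i\in[-r,r],\ \dots,\ Q_px_p\in[-r,r],\quad z=\hat f(x).$$

A *description* at level $i$ is a finite family of functions
$$\varphi_l(w)=y_l\cdot u(w)-r+\varepsilon_l(w),$$
where the $\varepsilon_l$ are $\eta$-small for some $\eta\le\kappa^{-2}$, with three properties:

- **(D1)** $P_i=\{v\mid y_l\cdot v\le1\text{ for all }l\}$.
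- **(D2)** An admissible $w$ is winning exactly when $\varphi_l(w)\le0$ for all $l$.
- **(D3)** For every winning $w$, some $v\in P_i$ has the same *active set*, that is, $\{l\mid\varphi_l(w)=0\}=\{l\mid y_l\cdot v=1\}$.

Suppose that an admissible $w$ satisfies the constraints of a subfamily for which (D1) holds. Then $u(w)\in(r+\eta\|w\|)P_i$, so
$$\|w\|\le\|u(w)\|+Br\le2Br+B\eta\|w\|.$$
It follows that
$$\|w\|\le4Br,\qquad|\varepsilon_l(w)|\le4B\eta r\le r/(5\kappa).\tag{10}$$

**Lemma 3.** *Any subfamily of a description that satisfies (D1) is a description.*

*Proof.* Only the sufficiency in (D2) needs an argument. Let an admissible $w$ satisfy the retained constraints, and put $u=u(w)$. For $s\in[0,1]$, obtain $w_s$ from $w$ by replacing $z$ with $z-(1-s)u$.

Then $u(w_s)=su$. By (10), we have $\|w_s\|\le4Br$ and $\|u\|\le5Br$. Consequently, for every $l$,
$$|\varepsilon_l(w_s)|\le r/5,\qquad\Big|\frac d{ds}\varepsilon_l(w_s)\Big|\le r/4.$$
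In particular, $\varphi_l(w_0)<0$ for all $l$.

If $\varphi_l(w_s)\ge0$ for some $s<1$, then $y_l\cdot u\ge4r/5$. The function $s\mapsto\varphi_l(w_s)$ is then strictly increasing, and $\varphi_l(w)>0$. So all retained constraints are strict for $s<1$.

Suppose that $w$ violates a discarded constraint. Then $\max_l\varphi_l(w_s)=0$ for some $s<1$. This $w_s$ is winning, and its active set is non-empty and contains only discarded indices. The point $v$ given by (D3) lies on the boundary of $P_i$, yet it satisfies all the retained inequalities strictly. This contradicts (D1) for the subfamily. ∎

### D.3 Elimination

We construct descriptions at levels $q+1,q,\dots,1$, as long as the polytopes are non-empty. There are at most $p$ steps, and each multiplies the smallness constant by at most $\Gamma$. The constant thus stays at most $\kappa^{-2}$.

**The last $m$ variables.** Collect them in a vector $t$. The equation $z=\hat f(x)$ reads
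$$t=A''^{-1}u(w)-A''^{-1}e(x_1,\dots,x_q,t).$$
Lemma 2 gives a unique solution $t(w)$, whose non-linear part is $\Gamma\delta$-small. The $2m$ functions $\pm t_j(w)-r$ form a description. For (D3), take $v=A''t(w)/r$.

Now suppose that we have a description at level $i+1$. By Lemma 3, we may keep exactly one constraint per facet. Let $w$ be the variable of level $i$, and write $\varphi_l(w;t)$ for the value at $x_i=t$. Put $a=a_i$, $\mu_l=y_l\cdot a$ and $\sigma_l=\operatorname{sign}\mu_l$. Since $\eta<|\mu_l|$, the function $\varphi_l(w;t)$ is strictly decreasing in $\sigma_lt$.

**Universal step.** By monotonicity, $w$ is winning exactly when $(w;r)$ and $(w;-r)$ are both winning. Let this be so, and let $J_+$ and $J_-$ be their active sets. By (D3), each face
$$F_\pm=\{v\in P_{i+1}\mid y_l\cdot v=1\text{ for }l\in J_\pm\}$$
contains a point whose active set is exactly $J_\pm$. Hence every point of $\operatorname{ri}F_\pm$ has that active set.

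By (10), the point $u(w)/r$ satisfies (8) up to an error $1/\kappa$. So (8) is solvable, and $2a\in F_--F_+$. By (7), there is $v$ with
$$v-a\in\operatorname{ri}F_+,\qquad v+a\in\operatorname{ri}F_-.\tag{11}$$
In particular, $v\in P_i$. If $P_i=\emptyset$, there is therefore no winning point at level $i$, and hence none at level 1. With (9), this proves the empty case of the theorem.

If $P_i\ne\emptyset$, put
$$\varphi_l'(w)=\frac{\varphi_l(w;-\sigma_lr)}{1-|\mu_l|},\qquad y_l'=\frac{y_l}{1-|\mu_l|}.$$
Properties (D1) and (D2) hold, and the smallness constant grows by a factor of at most $\kappa$. The numerator of $\varphi'_l$ equals $\max_\pm\varphi_l(w;\pm r)$, so the active set of $w$ is $J_+\cup J_-$. The point $v$ of (11) has the same active set, which proves (D3).

**Existential step.** The equation $\varphi_l(w;t)=0$ reads
$$t=\frac{y_l\cdot u(w)-r}{\mu_l}+\frac{\varepsilon_l(w;t)}{\mu_l}.$$
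The linear part has norm at most $\kappa^3$, and the rest is $\kappa\eta$-small. Lemma 2 gives a solution $\tau_l(w)$ whose non-linear part is $c\kappa^{3k+4}\eta$-small.

Constraint $l$ says that $t\ge\tau_l(w)$ if $\mu_l>0$, and that $t\le\tau_l(w)$ if $\mu_l<0$. These half-lines and $[-r,r]$ have a common point exactly when all the following functions are non-positive:
$$\varphi_l'(w)=\frac{\varphi_l(w;\sigma_lr)}{1+|\mu_l|}\quad(\text{all }l),\qquad\varphi_{lh}'(w)=\frac{\tau_l(w)-\tau_h(w)}{1/|\mu_l|+1/|\mu_h|}\quad(\mu_l>0>\mu_h).$$
This proves (D2). Their linear parts have the form $y'\cdot u(w)-r$, and the same computation with all $\varepsilon_l=0$ proves (D1). Since $|\mu_l|\le\kappa^2$, their non-linear parts are $\Gamma\eta$-small.

For (D3), let $w$ be winning. Choose $t\in[-r,r]$ such that $(w;t)$ is winning, and let $J$ be its active set. Strict monotonicity and the inequalities $\tau_l\le t\le\tau_h$ give
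$$\varphi_l'(w)=0\iff l\in J\text{ and }t=\sigma_lr,\qquad\qquad\varphi_{lh}'(w)=0\iff l,h\in J.$$
Choose $v\in P_{i+1}$ with active set $J$. The same equivalences hold in the linear system at the point $v+(t/r)a\in P_i$. This point therefore has the same active set as $w$.

### D.4 Proof of (a) and (b)

At level 1, Lemma 3 leaves one function $\hat\varphi_l$ per facet of $P_1$. Put
$$\varphi_l(z,r)=\rho\,\hat\varphi_l(z/\rho,r/\rho),\qquad r_0=\rho/(32B).$$
Then (a) follows from (9).

The non-linear part of $\varphi_l$ has first derivative bounded by $\eta$ and $(k+1)$-th derivative bounded by $\eta\rho^{-k}$. For $\|z\|\le4Br$, Taylor's theorem gives
$$|\varphi_l(z,r)-\psi_l(z,r)|\le\eta\rho^{-k}(4Br)^{k+1}\le\theta r/8.$$
Together with (10), this proves that $R^r(f)\subseteq U^r$.

Conversely, let $z\in U^r$, so that $\varphi_l(z,r)\le\theta r/4$. For $s\in[0,1]$, the non-linear part of $\varphi_l(sz,r)$ and its derivative in $s$ are both at most $r/5$ in absolute value. There are two cases.

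- If $y_l\cdot z\le r/2$, then $\varphi_l(sz,r)<0$ for all $s\in[0,1]$.
- Otherwise, $\varphi_l(sz,r)$ has slope at least $3r/10$ in $s$. Hence $\varphi_l((1-\theta)z,r)\le\theta r/4-3\theta r/10<0$.

Thus $(1-\theta)z\in R^r(f)$, which proves (b).

### D.5 Proof of (c)

First carry out the elimination on the linear parts alone, discarding redundant inequalities by linear programming after each step. This takes time polynomial in $s(A)$. It determines the constraints to keep, and the numbers $\kappa$, $\rho$ and $r_0$, which have polynomial bit size.

The non-linear construction uses only substitutions $t=\pm r$, linear combinations and the equations of Lemma 2. These operations commute with the rescaling $\varphi\mapsto\rho\,\varphi(\cdot/\rho)$. We may therefore apply them directly to the Taylor polynomial of $f$, truncating at degree $k$.

An equation $t=\lambda(w)+\varepsilon(w,t)$ is solved to degree $k$ by $k$ iterations from $t=\lambda(w)$, because $\varepsilon$ has no term of degree below 2. Each polynomial has at most $(p+m+2)^k$ monomials. The number of arithmetic operations is thus polynomial.

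It remains to bound the bit sizes. Let $E$ be a common denominator of all the linear coefficients and scalar factors used in the elimination. It has size polynomial in $s(A)$.

In one step, each new non-linear coefficient is a polynomial in the old ones, with no constant term and with coefficients in $E^{-c}\mathbb Z$. So if the old non-linear coefficients lie in $E^s\mathbb Z$ with $s\ge c$, the new ones lie in $E^{s-c}\mathbb Z$.

Let $d$ be $E^{cp}$ times a common denominator of the input. The non-linear Taylor coefficients of $f(dx)/d$ lie in $E^{cp}\mathbb Z$, so those produced from them remain integers through all the steps. Undoing this rescaling, all the non-linear coefficients that we compute have denominators dividing $d^{k-1}$. By the smallness estimates, their absolute values are at most $\rho^{-k}$.

Their bit sizes are therefore polynomial. The same holds for the intermediate values within a step, which are polynomials of bounded degree in these coefficients and the linear data. Lemma 1 gives the last assertion of (c). ∎
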